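# Near-Cubic Sample Complexity of Score Adjustment for Classification: Worst-Case Log-Loss without Paired Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiplicative adjustment reweights the scores of a $k$-class classifier so that their mean equals the class distribution. It needs no labelled instances and cannot increase log-loss, provided that the distributions of both scores and classes are known exactly. We determine, up to logarithmic factors, how much data is needed when one or both are sampled. For large $k$ and small $\varepsilon$, in the worst case over tasks and classifiers with positive scores, getting within $\varepsilon$ of the post-adjustment loss in expectation takes between $\Omega(k^3/(\varepsilon^2\log k))$ and $O(k^3(\log\log k)^2/\varepsilon^2)$ unpaired samples. The lower bound holds for every procedure, even if it is told the exact class distribution. By contrast, $O((k/\varepsilon)\log(k/\varepsilon))$ labelled instances suffice. The hardest classifiers are extremely confident, and we also bound how the cost grows with the range of the logits. The upper bound is attained by a new procedure, hedged adjustment, which assumes nothing about the relationship between scores and labels.

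## 1 Introduction

A scoring classifier is often deployed on a population for which there are no labelled instances. Some information about the labels may still be available. A registry may record how common each diagnosis is, while the classifier is applied to patients whose diagnoses are unknown. It is natural to correct the scores so that they agree with the registry on average.

Kull and Flach [8] called this correction *adjustment* and showed that it removes a well-defined part of the loss. For log-loss the right procedure multiplies the scores by class weights and renormalises. The loss then splits into adjustment loss, which is eliminated, and post-adjustment loss, which remains. Since this requires neither labelled instances nor a model of the calibration map, they proposed adjustment as an easier step to be taken before calibration.

The guarantee needs exact inputs, and they warned that estimation errors could outweigh the benefit. Later work extended adjustment to other scoring rules but examined inexact inputs only experimentally [7]. This leaves a basic question: how much data does adjustment need? There are only $k-1$ free weights, and a class distribution can be estimated from about $k$ labels, so one would expect an answer linear in $k$.

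We show that the worst-case answer is cubic, up to logarithmic factors. The difficulty does not come from a particular algorithm or from misspecification. It persists when the class distribution is known exactly, the procedure may output any scores it likes, and the correctly adjusted scores are the true posterior probabilities. Its cause is that instances and labels are not observed together: with pairs, a nearly linear number of samples is enough.

The cost depends on how confident the classifier is. Suppose that the logits on each instance differ by at most $\Lambda$. For large $k$, sample size $n\ge k\log k$ and $\Lambda\ge48\log n$, we prove that the worst-case excess log-loss of the best procedure is
$$\min\Big\{1,\ \min(k,\Lambda)\sqrt{k/n}\Big\}$$
up to logarithmic factors. Ordinary adjustment attains the branch involving $\Lambda$, but its loss can grow without bound as $\Lambda$ increases. For the other branch we introduce two procedures. *Envelope adjustment* takes valid lower bounds on the class proportions of a batch, adding up to $1-\delta$, and loses at most $\log(1+(k-1)\delta)$ against exact adjustment. *Hedged adjustment* needs only an estimate of the proportions. Both guarantees hold for all positive scores.

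Section 2 fixes notation and defines the price of adjustment. Sections 3 and 4 present the two procedures. Section 5 states the main upper and lower bounds, and Section 6 describes the computation. Section 7 compares the results with earlier work and Section 8 concludes. The Appendix contains all proofs.

## 2 Adjustment and Its Price

### 2.1 Log-Loss and Multiplicative Adjustment

We use the notation of [8]. A task is a distribution of pairs $(X,Y)$, where the label $Y$ is one of the unit vectors $e_1,\dots,e_k$ and $k\ge2$. We also use a label as an index. The class distribution is $\pi=\mathbb E[Y]$. A fixed classifier outputs a probability vector $S=f(X)$ with positive entries. It has *logit range at most* $\Lambda$ if always $S_j/S_l\le e^\Lambda$ for all $j,l$. The value $\Lambda=\infty$ means no restriction.

The divergence of log-loss is $\mathsf d(p,q)=\sum_jq_j\log(q_j/p_j)$, with natural logarithms. We assume that $\mathbb E[\mathsf d(S,Y)]$ is finite. For a non-zero vector $w$ of non-negative weights, put
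$$\alpha_w(s)_j=\frac{w_js_j}{\sum_lw_ls_l}.$$

We need two results of [8]. First, for every class distribution $t$ there are weights with $\mathbb E[\alpha_w(S)]=t$ (their Theorem 1). Second, if $A=\alpha_w(S)$ has mean $\pi$, then
$$\mathbb E[\mathsf d(S,Y)]=\mathbb E[\mathsf d(S,A)]+\mathbb E[\mathsf d(A,Y)]$$
(their Theorems 3 and 4). The last term is the post-adjustment loss $PL$. The identity also applies to any positive reweighting of $S$, and therefore
$$PL=\inf_{w>0}\mathbb E[\mathsf d(\alpha_w(S),Y)].$$

### 2.2 Adjusting a Batch

A batch consists of positive score vectors $s_1,\dots,s_m$ and hidden labels $y_1,\dots,y_m$ with mean $\bar y$. We write $A(t)$ for the $m\times k$ matrix with rows $\alpha_w(s_i)$, where $w$ is chosen so that the rows average to $t$. This matrix is unique (Lemma 1). For a non-negative matrix $B$ let
$$\ell(B)=-\frac1m\sum_{i=1}^m\log B_{i,y_i}.$$
The post-adjustment loss of the batch is $\ell^*=\ell(A(\bar y))$, the smallest loss of any reweighting. Hence $\mathbb E[\ell^*]\le PL$ when the batch is an independent sample from the task.

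*Example 1.* Table 1 shows a batch in which class 1 has proportion 0.7. The classifier ranks the instances correctly but is heavily biased. Exact adjustment removes almost all of its loss. Adjustment to the inexact proportion 0.5 leaves a loss of 1.948, because moving the first six instances slightly moves the seventh very far. If all log-odds are scaled up, then this loss tends to infinity.

**Table 1.** A batch with two classes. The last four columns give scores for class 1, rounded to three decimals. The envelope column is explained in Section 3.

| Instances | Class | Log-odds | $A(0.7,0.3)$ | $A(0.5,0.5)$ | $A(0.3,0.7)$ | Envelope |
|---|---|---|---|---|---|---|
| 1–6 | 1 | 60 | 1.000 | 0.833 | 0.500 | 0.667 |
| 7 | 1 | 40 | 1.000 | 0.000 | 0.000 | 0.500 |
| 8–10 | 2 | 20 | 0.000 | 0.000 | 0.000 | 0.000 |
| Log-loss | | 6.000 | 0.000 | 1.948 | 2.416 | 0.313 |

### 2.3 The Price of Adjustment

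A procedure knows $f$, receives some information about the task, and outputs a probability vector $B$ for an independent test instance $X$. It may be randomised, and $B$ need not be a reweighting of $S$.

**Definition 1.** *The* price of adjustment *is the infimum over procedures of the supremum of $\mathbb E[\mathsf d(B,Y)]-PL$ over all tasks and all classifiers of logit range at most $\Lambda$. The expectation includes the training data.*

We distinguish four kinds of information.

- **Known class distribution**, with price $P_\pi$: the exact vector $\pi$ and $n$ unlabelled instances.
- **Known instance distribution**, with price $P_X$: the exact distribution of $X$ and $n$ labels without their instances.
- **Unpaired samples**, with price $P_0$: $n$ unlabelled instances and $n$ independently drawn labels.
- **Paired samples**, with price $P_{\rm pair}$: $n$ labelled instances.

Each price depends on $k$, $n$ and $\Lambda$. A known distribution can be sampled, so $P_\pi\le P_0$ and $P_X\le P_0$. The first setting includes adjusting a whole test batch of $n+1$ instances to the population class distribution.

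## 3 Envelope Scores and Bounds on the Class Distribution

Suppose that we know lower bounds $\bar y_j\ge\lambda_j\ge0$. We call $\delta=1-\sum_j\lambda_j$ their *slack*. The most favourable possibility for class $j$ is that it receives all of the slack. This gives the *envelope scores*
$$U_{ij}(\lambda)=A_{ij}(\lambda+\delta e_j).$$
Each column of $U$ thus comes from a different adjustment. *Envelope adjustment* divides each row of $U$ by its sum.

**Theorem 1 (Envelope adjustment).** *For every batch with $\bar y\ge\lambda$, the output $B$ of envelope adjustment satisfies*
$$\ell(B)\le\ell^*+\log\big(1+(k-1)\delta\big).$$

The reason is that the target $\lambda+\delta e_j$ maximises the score of class $j$ on all instances at once. For $\delta=0$ the procedure is multiplicative adjustment.

In the running example take $\lambda=(0.3,0.3)$, so that $\delta=0.4$. The envelope scores of the three groups are approximately $(1,0.5)$, $(1,1)$ and $(0,1)$. Normalising gives the last column of Table 1. Its loss of 0.313 is close to the bound $\log1.4=0.336$, and the bound is unaffected by scaling the log-odds.

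## 4 Hedged Scores and Estimates of the Class Distribution

### 4.1 Hedged Adjustment

Bounds obtained from a sample are sometimes wrong, so we average over bounds of increasing width. Let $t$ be an estimated class distribution with positive entries and let $\tau>0$. For $r=1,2,\dots$ define
$$\lambda^{(r)}_j=\big(t_j-2^r\tau\sqrt{t_j}\big)_+,\qquad V=\sum_{r\ge1}3\cdot4^{-r}\,U(\lambda^{(r)}),$$
where $x_+=\max(x,0)$. The coefficients add up to one. *Hedged adjustment* divides each row of $V$ by its sum.

**Theorem 2 (Hedged adjustment).** *For any batch, put $u=\max_j(t_j-\bar y_j)_+/(\tau\sqrt{t_j})$. The output $B$ of hedged adjustment satisfies*
$$\ell(B)\le\ell^*+3k^{3/2}\tau+k\big(1+\log(1+u^2)\big)\,\|\bar y-t\|_1.$$

The usual bound for a mixture charges the negative logarithm of the weight on the good component. That would be a constant per instance, however accurate $t$ is. In Theorem 2 this charge is multiplied by $k\|\bar y-t\|_1$.

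### 4.2 Ordinary Adjustment with Bounded Logits

If the classifier is not too confident, then hedging is unnecessary.

**Theorem 3.** *If the scores of a batch have logit range at most $\Lambda<\infty$ and the class distribution $t$ has positive entries, then*
$$\ell(A(t))\le\ell^*+\mathsf d(t,\bar y)+\Lambda\|\bar y-t\|_1.$$

## 5 Sample Complexity Theorems

### 5.1 Upper Bounds

Applying the last two theorems to sampled data gives the following.

**Theorem 4 (Upper bounds).** *For all $k\ge2$, $n\ge1$ and $\Lambda\in(0,\infty]$,*
$$P_0\le\min\left\{\big(5+2\log(37+24\log k)\big)\frac{k^{3/2}}{\sqrt n},\ \ 2\Lambda\sqrt{\frac kn}+\frac{2k}n\right\}.$$

No lower bound on the class proportions is needed, and the adjusted scores need not be calibrated. Uniform scores also give the trivial bound $P_0\le\log k$.

### 5.2 Lower Bounds

Our main result says that no procedure does substantially better, even if one of the two distributions is known exactly.

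**Theorem 5 (Lower bound).** *There are absolute constants $c>0$ and $k_0$ such that, for $k\ge k_0$, $n\ge k\log k$ and $48\log n\le\Lambda\le\infty$,*
$$\min(P_\pi,P_X)\ \ge\ c\,\min\left\{1,\ \min\Big(k,\frac{\Lambda}{\log n}\Big)\sqrt{\frac k{n\log k}}\right\}.$$
*For each $k,n,\Lambda$ this holds for one fixed classifier, over tasks in which the adjusted scores $A$ equal $\mathbb E[Y\mid X]$. The same lower bound holds for the worst-case value of $\mathbb E\|B-A\|_1$ of any procedure in these two settings.*

Intuitively, adjustment moves probability from over-predicted classes to under-predicted ones. A confident classifier can force it to travel along a chain of classes, so that one unit of error changes the scores on every link. A chain alone is not enough, because sampling errors of opposite signs cancel. Our classifier therefore collects all surpluses at one end of the chain and serves all deficits from the other end. The flow through the chain is then governed by a sum of absolute values, which cannot be estimated to accuracy better than order $\sqrt{k/(n\log k)}$. This error is paid on each of about $\min(k,\Lambda/\log n)$ links.

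**Corollary 1 (Near-cubic sample complexity).** *There are absolute constants $c_1,c_2,\varepsilon_0>0$ such that the following holds for $\Lambda=\infty$, $k\ge k_0$ and $0<\varepsilon\le\varepsilon_0$. For each of $P_\pi$, $P_X$ and $P_0$, the smallest $n$ at which the price is at most $\varepsilon$ satisfies*
$$c_1\frac{k^3}{\varepsilon^2\log k}\ \le\ n\ \le\ c_2\frac{k^3(\log\log k)^2}{\varepsilon^2}.$$

### 5.3 Comparison with Paired Samples and Brier Score

A standard coding argument shows how much pairing helps.

**Proposition 1.** *For all $k,n,\Lambda$ we have $P_{\rm pair}\le(k-1)\log(n+2)/(n+1)$.*

The scoring rule matters too. For Brier score, adjustment adds the vector $b=\pi-\mathbb E[S]$ to the scores [8]. Using an estimate $\hat b$ costs exactly $\|\hat b-b\|_2^2$. For the difference of the two sample means, this has expectation at most $2/n$. Table 2 collects the results.

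**Table 2.** Worst-case number of samples for expected loss within $\varepsilon$ of the post-adjustment loss, with unrestricted logits, large $k$ and small $\varepsilon$.

| Scoring rule | Information | Number of samples |
|---|---|---|
| Brier score | unpaired samples | $O(1/\varepsilon)$ |
| Log-loss | paired samples | $O((k/\varepsilon)\log(k/\varepsilon))$ |
| Log-loss | unpaired samples, or one distribution known | $k^3/\varepsilon^2$, up to factors logarithmic in $k$ |

## 6 Algorithms

The procedure behind the first bound of Theorem 4 is as follows.

1. From the counts $N_j$ of the $n$ labels, compute $t_j=(N_j+1)/(n+k)$.
2. Form a batch from the $n$ unlabelled instances and the test instance.
3. Apply hedged adjustment with $\tau=n^{-1/2}$ and return the row of the test instance.

For the second bound, step 3 uses $A(t)$ instead.

Envelope adjustment makes $k$ calls to multiplicative adjustment, each of which is a convex optimisation problem [7]. Once $2^r\tau\ge1$ we have $\lambda^{(r)}=0$, and all entries of $U(\lambda^{(r)})$ equal one. Hedged adjustment therefore makes $O(k\log n)$ calls. They can run in parallel and they serve the whole batch.

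## 7 Related Work

Adjustment and its decomposition are due to Kull and Flach [8]. Heiser, Allikivi and Kull [7] gave adjustment procedures for other proper scoring rules, with guarantees for an exactly known class distribution. The label shift literature studies a different problem, in which a shift assumption is used to infer the class distribution. The likelihood-based bounds of Garg *et al.* [4] depend on calibration error and on a smallest eigenvalue. We know of no earlier minimax analysis of the prices in Definition 1.

Multiplicative adjustment is entropic optimal transport between instances and classes with cost $-\log S_j$. Theorem 5 thus also bounds the error of estimating such transport plans in total variation. The closest work is by Bansil and Kitagawa [1]. For unregularised semi-discrete transport to $k$ points, they bound the total change of the cells by $4k$ times the $\ell_1$ change of the target, and show with a chain that this order is attained. That result concerns a chosen perturbation. Theorem 5 shows that essentially the same amplification applies to sampling error and that no estimator avoids it. Statistical rates for transport maps and plans are known under geometric or regularity assumptions [5,11,13]. For bounded costs, the transport *cost* can be estimated at rate $\sqrt{k/n}$ [6], which parallels Theorem 3. The first bound of Theorem 4 is uniform over all costs.

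Normalising a pointwise maximum of predictions goes back to Shtarkov [14]. Mourtada and Gaïffas [10] use one refit per candidate label to obtain log-loss bounds from paired data, and envelope adjustment is an analogue for uncertain class proportions. Qian, Rakhlin and Zhivotovskiy [12] obtain assumption-free bounds of order $d\log n/n$ for $d$-dimensional logistic regression. Proposition 1 uses the same reduction to sequential prediction and is included only for comparison.

Lemma 1 is a case of the monotonicity of inverse demand for substitutes [2]. The moment-matching step in Theorem 5 follows the lower bounds for estimating an $\ell_1$ norm [3,9].

## 8 Conclusions

Under log-loss, doing without labelled instances has a large worst-case cost. For unrestricted logits it raises the sample complexity of adjustment from at most nearly linear to nearly cubic in the number of classes. Exact knowledge of the class distribution does not remove this cost. Hedged adjustment attains the optimal rate up to factors logarithmic in $k$, and envelope adjustment gives a simple guarantee when bounds on the proportions are available.

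Our cubic lower bound uses a logit range of order $k\log n$. Theorem 4 shows that a range nearly linear in $k$ is necessary for it, so moderately confident classifiers are cheaper to adjust. The exact logarithmic factors remain open. We have not evaluated the new procedures on real data.

## References

1. Bansil, M., Kitagawa, J.: Quantitative stability in the geometry of semi-discrete optimal transport. arXiv:2002.02022 (2020)
2. Berry, S., Gandhi, A., Haile, P.: Connected substitutes and invertibility of demand. Econometrica **81**(5), 2087–2111 (2013)
3. Cai, T.T., Low, M.G.: Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Annals of Statistics **39**(2), 1012–1041 (2011)
4. Garg, S., Wu, Y., Balakrishnan, S., Lipton, Z.C.: A unified view of label shift estimation. In: NeurIPS (2020)
5. Gonzalez, T., Mena, G.: Statistical rates for entropic optimal transport in the discrete to subGaussian regime. arXiv:2609.26647 (2026)
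6. Groppe, M., Hundrieser, S.: Lower complexity adaptation for empirical entropic optimal transport. arXiv:2306.13580 (2023)
7. Heiser, T.J.T., Allikivi, M.-L., Kull, M.: Shift happens: adjusting classifiers. In: ECML PKDD (2019). arXiv:2111.02529
8. Kull, M., Flach, P.: Novel decompositions of proper scoring rules for classification: score adjustment as precursor to calibration. In: ECML PKDD 2015, Part I. LNAI, vol. 9284, pp. 68–85 (2015)
9. Lepski, O., Nemirovski, A., Spokoiny, V.: On estimation of the $L_r$ norm of a regression function. Probability Theory and Related Fields **113**, 221–253 (1999)
10. Mourtada, J., Gaïffas, S.: An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. arXiv:1912.10784 (2019)
11. Pooladian, A.-A., Divol, V., Niles-Weed, J.: Minimax estimation of discontinuous optimal transport maps: the semi-discrete case. In: ICML (2023)
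12. Qian, J., Rakhlin, A., Zhivotovskiy, N.: Refined risk bounds for unbounded losses via transductive priors. arXiv:2410.21621 (2024)
13. Rigollet, P., Stromme, A.J.: On the sample complexity of entropic optimal transport. arXiv:2206.13472 (2022)
14. Shtarkov, Y.M.: Universal sequential coding of single messages. Problems of Information Transmission **23**(3), 175–186 (1987)

## Appendix: Proofs of the Theorems

We use the standard inequalities
$$\max\Big\{\tfrac12\|p-q\|_1^2,\ \sum_j(\sqrt{p_j}-\sqrt{q_j})^2\Big\}\le\mathsf d(p,q)\le\sum_j\frac{q_j^2}{p_j}-1.\tag{1}$$

**Lemma 1.** *For a fixed batch, $A(t)$ is determined by $t$. If the class distributions $t,t'$ satisfy $t'_l\le t_l$ for all $l\ne j$, then $A_{ij}(t')\ge A_{ij}(t)$ for every $i$.*

*Proof.* Let $w,w'$ be weights for $t,t'$. As the scores are positive, a weight is zero exactly when the corresponding target is zero. If $t_j=0$, then $A_{ij}(t)=0$ and the inequality holds. Otherwise the support of $w'$ is contained in that of $w$.

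Choose $h$ to maximise $w'_h/w_h$ over the support of $w$. If $w'$ is proportional to $w$, then the two matrices coincide. If it is not, then $\alpha_{w'}(s_i)_h>\alpha_w(s_i)_h$ for every $i$. This gives $t'_h>t_h$, which forces $h=j$ and proves the inequality. When $t'=t$ the second case is impossible, which proves uniqueness. □

**Proof of Theorem 1:** Lemma 1 with $t'=\lambda+\delta e_j$, together with the definition of adjustment, gives
$$U(\lambda)\ge A(t)\ \text{ entrywise for all } t\ge\lambda,\qquad\frac1m\sum_{i,j}U_{ij}(\lambda)=\sum_j(\lambda_j+\delta)=1+(k-1)\delta.\tag{2}$$
In particular $\ell(U)\le\ell^*$. Normalising adds $\frac1m\sum_i\log\sum_jU_{ij}$ to the loss. By Jensen's inequality this is at most $\log(1+(k-1)\delta)$. □

**Lemma 2.** *Let $t$ have positive entries and let $T\ge1$. If $V\ge A(t)$ and $V\ge e^{-T}A(\bar y)$ entrywise, then $\ell(V)\le\ell^*+kT\|\bar y-t\|_1$.*

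*Proof.* Both adjusted matrices are reweightings of the same scores, so
$$A_{ij}(\bar y)=A_{ij}(t)\,e^{\beta_j-z_i}$$
for some real $z_i$ and some $\beta_j\in[-\infty,\infty)$. Here $\beta_j$ is finite exactly when class $j$ occurs in the batch.

Let $I$ be the union of the intervals $[\beta_j-T,\beta_j+T]$ over the finite $\beta_j$. Let $\psi(z)$ be the length of $I\cap(-\infty,z]$. This function is non-negative, non-decreasing and 1-Lipschitz, with slope one on $I$. Put $a_j=\psi(\beta_j)$ if $\beta_j$ is finite, and $a_j=-1$ otherwise. Then $\max_ja_j-\min_ja_j\le2kT$, because a class with $\beta_j=-\infty$ contributes no interval.

For every real $z$ and every $j$ we have
$$\min(\beta_j-z,\,T)\ \le\ a_j-\psi(z)\ \le\ e^{\beta_j-z}-1.\tag{3}$$
This is immediate if $\beta_j=-\infty$. Otherwise it follows from $x\le e^x-1$ and $T\ge1$, since the middle term

- equals $\beta_j-z$ when $|\beta_j-z|\le T$;
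- lies in $[T,\beta_j-z]$ when $z<\beta_j-T$;
- lies in $[\beta_j-z,-T]$ when $z>\beta_j+T$.

Take $z=z_i$ in the right inequality of (3) and average over $j$ with weights $A_{ij}(t)$. The right side averages to zero, so $\psi(z_i)\ge\sum_jA_{ij}(t)a_j$. The assumptions on $V$ and the left inequality now give
$$\log\frac{A_{i,y_i}(\bar y)}{V_{i,y_i}}\le\min(\beta_{y_i}-z_i,T)\le a_{y_i}-\sum_jA_{ij}(t)a_j.$$
Averaging over $i$ yields $\ell(V)-\ell^*\le a\cdot(\bar y-t)$. The entries of $\bar y-t$ add up to zero, so this is at most $kT\|\bar y-t\|_1$. □

**Proof of Theorem 2:** We have $t\ge\lambda^{(r)}$ for all $r$, so $V\ge A(t)$ by (2). Let $r_0$ be the smallest $r\ge1$ with $2^r\ge u$. Then $\bar y\ge\lambda^{(r)}$ for all $r\ge r_0$. These levels have total coefficient $4^{1-r_0}\ge1/(1+u^2)$, so $V\ge A(\bar y)/(1+u^2)$. Hence Lemma 2 applies with $T=1+\log(1+u^2)$.

The slack of $\lambda^{(r)}$ is at most $2^r\tau\sum_j\sqrt{t_j}\le2^r\tau\sqrt k$. By (2), the mean row sum of $V$ is at most
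$$1+(k-1)\tau\sqrt k\sum_{r\ge1}3\cdot2^{-r}\le1+3k^{3/2}\tau.$$
Normalising therefore adds at most $3k^{3/2}\tau$ to the loss. □

**Proof of Theorem 3:** Let $\Psi(b)=\frac1m\sum_i\log\sum_js_{ij}e^{b_j}$. The weights $e^{b_j}$ give loss $\ell(s)-b\cdot\bar y+\Psi(b)$. For a class distribution $x$ put $\Phi(x)=\sup_b(b\cdot x-\Psi(b))$. This function is finite, convex and lower semicontinuous on the simplex, and hence continuous on every segment in it.

For positive $x$ the supremum is attained at the log-weights $b(x)$ of $A(x)$, which are unique up to an additive constant. Thus $b(x)$ is the gradient of $\Phi$ along the simplex, and
$$\ell(A(t))-\ell^*=\Phi(\bar y)-\Phi(t)-b(t)\cdot(\bar y-t).$$
Write $\Phi(x)=\sum_jx_j\log x_j+G(x)$. The right side becomes
$$\mathsf d(t,\bar y)+\big(G(\bar y)-G(t)\big)-\nabla G(t)\cdot(\bar y-t).$$

Each ratio $A_{ij}(x)/A_{il}(x)$ is within a factor $e^\Lambda$ of $e^{b_j(x)-b_l(x)}$. The same is then true of $x_j/x_l$. So the coordinates of $\nabla G(x)$, which are $b_j(x)-\log x_j$ up to a constant, lie in an interval of length $\Lambda$. Consequently $|\nabla G(x)\cdot(\bar y-t)|\le\frac\Lambda2\|\bar y-t\|_1$. This bounds the last term directly, and the middle term by integration along the segment from $t$ to $\bar y$. □

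**Proof of Theorem 4:** Use the procedures of Section 6. They treat the $n+1$ instances of the batch symmetrically, and $t$ is independent of the batch. The expected test loss therefore equals $\mathbb E[\ell(B)]$. As $\mathbb E[\ell^*]\le PL$, it suffices to bound $\mathbb E[\ell(B)-\ell^*]$.

Independence gives $\mathbb E[\mathsf d(t,\bar y)]=\mathbb E[\mathsf d(\pi,\bar y)]+\mathbb E[\mathsf d(t,\pi)]$. By the upper bound in (1), each term is at most $(k-1)/(n+1)$. For the first we use the binomial variance. For the second we use $\mathbb E[1/(N_j+1)]\le1/((n+1)\pi_j)$ whenever $\pi_j>0$. Hence
$$\mathbb E[\mathsf d(t,\bar y)]\le2k/n,\qquad\mathbb E\|\bar y-t\|_1^2\le4k/n.\tag{4}$$
Together with Theorem 3 this proves the second bound.

For the first bound define
$$\xi=\sqrt n\max_j\big(\sqrt{N_j/n}-\sqrt{\pi_j}\big)_+,\qquad\xi'=\sqrt n\max_j\big(\sqrt{\pi_j}-\sqrt{\bar y_j}\big)_+.$$
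The binomial Chernoff bound in divergence form, inequality (1) and a union bound show that each exceeds $x$ with probability at most $ke^{-x^2}$. Each therefore has second moment at most $1+\log k$.

We have $(t_j-\bar y_j)_+/\sqrt{t_j}\le2(\sqrt{t_j}-\sqrt{\bar y_j})_+$ and $\sqrt{t_j}\le\sqrt{N_j/n}+n^{-1/2}$. It follows that $u\le2(1+\xi+\xi')$, so $\mathbb E[u^2]\le36+24\log k$. The function $(1+\log(1+x))^2$ is increasing and concave for $x\ge0$. The Cauchy–Schwarz inequality, Jensen's inequality and (4) give
$$\mathbb E\big[(1+\log(1+u^2))\|\bar y-t\|_1\big]\le2\big(1+\log(37+24\log k)\big)\sqrt{k/n}.$$
Theorem 2 with $\tau=n^{-1/2}$ completes the proof. □

**Proof of Theorem 5:** We use the following published fact, which is Lemma 1 of [3] combined with Bernstein's theorem on polynomial approximation of $|x|$, also stated there. There is an absolute constant $c_0>0$ such that, for every even $M\ge2$, there are distributions $H_0,H_1$ on $[-1,1]$ with the same first $M$ moments and
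$$\gamma:=\mathbb E_{R\sim H_1}|R|-\mathbb E_{R\sim H_0}|R|\ge c_0/M.$$
Let $M$ be the smallest even integer at least $\log_2(8k)$. Throughout, $k_0$ is a sufficiently large absolute constant. In particular $M\le4\log k$.

*Step 1: the classifier.* Put
$$K=12\log n,\qquad q=\big\lfloor\min\big(k/3,\ \Lambda/(2K)\big)\big\rfloor\ge2.$$
Call $q+1$ of the classes *chain classes* and name them $v_0,\dots,v_q$. Call the others *outer classes*. Group the outer classes into $g=\lfloor(k-q-1)/2\rfloor$ pairs $(j^+,j^-)$, with at most one class left over.

There is one instance for each class, and we give it the same name. Assign a cost to each entry $(v,v')$, where the row $v$ is an instance and the column $v'$ is a class:

- Cost $0$ for all entries $(v,v)$, and for $(v,v_0)$ and $(v_q,v)$ when $v$ is outer.
- Cost $1$ for the *links* $(v_l,v_{l+1})$, where $0\le l<q$.
- Cost $2q$ for all remaining entries, which we call *forbidden*.

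Let $f(v)_{v'}$ be proportional to $\exp(-K\,\mathrm{cost}(v,v'))$. The logit range is at most $2qK\le\Lambda$.

*Step 2: the tasks.* Define a distribution $p^0$ with mass $1/4$ on each of $v_0$ and $v_q$, mass $\nu=1/(4(q-1))$ on each other chain class, and mass $\mu=1/(4(k-q-1))$ on each outer class. Put
$$\theta=\min\Big\{\frac\nu{g\gamma},\ \frac1{16}\sqrt{\frac{\mu M}n}\Big\},\qquad\Delta=g\theta\gamma.$$
Since $n\ge k\log k$, we have
$$\theta\le\mu/4,\qquad g\theta\le1/32,\qquad 1/n\le\Delta\le\nu.$$

Under hypothesis $h\in\{0,1\}$, draw $R_1,\dots,R_g$ independently from $H_h$ and put $Z=\theta\sum_j|R_j|$. The means of $Z$ under the two hypotheses differ by $\Delta$. Let $Z_*$ be their midpoint, so that $Z,Z_*\in[0,g\theta]$. Define the surplus vector $\sigma$ by
$$\sigma_{j^\pm}=\pm\theta R_j,\qquad\sigma_{v_0}=-Z_*,\qquad\sigma_{v_q}=Z_*,$$
with zeros elsewhere.

The instance distribution $p$ and the class distribution $\pi$ are
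$$(p,\pi)=(p^0+\sigma,\ p^0)\ \text{ for }P_\pi,\qquad(p,\pi)=(p^0,\ p^0-\sigma)\ \text{ for }P_X.$$
In both cases they are positive probability vectors with $p-\pi=\sigma$, and the one revealed to the procedure is $p^0$.

Let $A$ be the adjustment of $f$ to $\pi$ under $p$, and draw the label of instance $v$ from $A(v)$. This task has class distribution $\pi$ and true posterior $A$. The excess loss of an output $B$ is therefore
$$\sum_vp_v\,\mathsf d(B(v),A(v)).\tag{5}$$

Call $R$ *typical* if $Z$ is within $\Delta/4$ of its mean. By Chebyshev's inequality this fails with probability at most $16g\theta^2/\Delta^2=16/(g\gamma^2)\le1/8$. Put $F=(Z-Z_*)_+$. For typical $R$ we have $F=0$ under hypothesis 0, and $\Delta/4\le F\le3\Delta/4$ under hypothesis 1.

*Step 3: the adjusted scores put mass close to $F$ on every link.* Fix a typical $R$. A *coupling* is a non-negative matrix with row sums $p$ and column sums $\pi$. One coupling is $\Gamma(v,v')=p_vA(v)_{v'}$. We show that
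$$|\Gamma(v_l,v_{l+1})-F|\le\Delta/100\qquad(0\le l<q).\tag{6}$$

First we construct a coupling $\Gamma^*$ with no forbidden mass. Put $F$ on each link, and let $\rho=(Z_*-Z)_+/(2g)\le\theta/2$. For each paired outer class $v$, put $(\sigma_v)_++\rho$ on $(v,v_0)$ and $(-\sigma_v)_++\rho$ on $(v_q,v)$. For every class $v$, the off-diagonal row sum minus the off-diagonal column sum is then $\sigma_v$.

The off-diagonal row sum is at most $3\theta/2$ for outer classes, at most $\nu$ for interior chain classes, and at most $g\theta$ for $v_0$ and $v_q$. In each case it is at most $p_v$. Filling in the diagonal therefore gives a coupling.

Every coupling without forbidden mass has at least $F$ on the link $(v_0,v_1)$. To see this, let $W$ consist of $v_0$ and the outer classes with positive surplus. Then $p(W)-\pi(W)=Z-Z_*$, and this link is the only non-forbidden entry with its row in $W$ and its column outside $W$.

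The matrix $\Gamma-\Gamma^*$ has zero row and column sums. It is therefore a sum of at most $k^2$ simple cycles in the bipartite graph of rows and columns. Each cycle has alternating entries $+\omega$ and $-\omega$, for some weight $\omega>0$, with signs agreeing with those of $\Gamma-\Gamma^*$. Such a decomposition is obtained by repeatedly finding an alternating cycle and subtracting it until one of its entries vanishes.

Adding any one of these cycles to $\Gamma^*$ gives a coupling. On its plus entries $\Gamma\ge\omega$. On its minus entries $\Gamma^*>0$, so they are not forbidden.

Suppose that a cycle visits $J$ rows, and let $D$ be the cost of its plus entries minus the cost of its minus entries. Each entry of $\Gamma$ is the product of a row factor, a column factor and $\exp(-K\,\mathrm{cost})$. The row and column factors cancel around the cycle, so
$$\omega^J\le\prod_{\rm plus}\Gamma=e^{-KD}\prod_{\rm minus}\Gamma\le e^{-KD}.\tag{7}$$
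Let $\varphi$ be the number of its forbidden entries. An outer row whose two cycle entries are both non-forbidden must use column $v_0$, and at most two rows can do so. Hence $J\le(q+1)+\varphi+2$.

Now consider a cycle that contains a link. There are two cases.

1. Suppose $\varphi\ge1$. Then $D\ge2q\varphi-q\ge q\varphi$. As $q\ge2$, we get $J\le3q\varphi\le3D$.
2. Suppose $\varphi=0$. Each of the rows $v_0,\dots,v_{q-1}$ and each of the columns $v_1,\dots,v_q$ has only two non-forbidden entries. The cycle therefore contains all $q$ links, all with the same sign. This sign cannot be minus, since adding the cycle to $\Gamma^*$ would give a coupling without forbidden mass and with less than $F$ on the first link. So $D=q$ and $J\le q+3\le3D$.

In both cases (7) gives $\omega\le e^{-K/3}=n^{-4}$. Summing over the cycles bounds the left side of (6) by $k^2n^{-4}\le n^{-2}\le\Delta/100$.

*Step 4: the data cannot distinguish the hypotheses.* The procedure sees $n$ draws from $p^0+\sigma$ or from $p^0-\sigma$, depending on the setting. The two cases are symmetric, so consider the first.

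Record for each draw its pair, if it falls in a pair, and its class otherwise. Every pair has mass $2\mu$, and $Z_*$ is fixed. This record is thus independent of $R$ and has the same distribution under both hypotheses. Condition on it, and let $n_j$ be the number of draws in pair $j$.

The remaining data are the signs $\epsilon_1,\dots,\epsilon_{n_j}$ within each pair, and they are independent across pairs. Relative to uniform signs, their density under hypothesis $h$ is
$$\mathbb E_{R_j\sim H_h}\prod_{i=1}^{n_j}\big(1+\epsilon_i\theta R_j/\mu\big).$$
Expand this in the orthonormal products of signs. The coefficients of degree $r\le M$ agree under the two hypotheses. Those of degree $r>M$ differ by at most $2(\theta/\mu)^r$. Total variation is at most half the $L^2$ distance of the densities, so for pair $j$ it is at most
$$\Big(\sum_{r>M}\binom{n_j}r(\theta/\mu)^{2r}\Big)^{1/2}.$$

We have $\mathbb E\binom{n_j}r\le(2n\mu)^r/r!$ and $2n\theta^2/\mu\le M/128$. Sum over the pairs, and use Jensen's inequality and $r!\ge(r/e)^r$. The total variation distance between the two distributions of the data is at most
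$$g\Big(\sum_{r>M}\frac{(M/128)^r}{r!}\Big)^{1/2}\le g\Big(\sum_{r>M}4^{-r}\Big)^{1/2}\le g\,2^{-M}\le\frac18.$$

*Step 5: each interior link contributes to the loss.* Choose the hypothesis by a fair coin, and fix any procedure. For $1\le l<q$ we have $p_{v_l}=\nu$. Put $x_l=\nu B(v_l)_{v_{l+1}}$, and consider the test that chooses hypothesis 1 when $x_l>\Delta/16$. By Step 4 it errs with probability at least $7/16$. So with probability at least $5/16$ it errs and $R$ is typical.

For typical $R$, (6) shows that $\Gamma(v_l,v_{l+1})$ is at most $0.01\Delta$ under hypothesis 0 and at least $0.24\Delta$ under hypothesis 1. On the event just described we therefore have
$$\Big(\sqrt{x_l}-\sqrt{\Gamma(v_l,v_{l+1})}\Big)^2\ge\Delta/50.$$
By (1), the left side is at most $\nu\,\mathsf d(B(v_l),A(v_l))$. It is also at most $\nu\|B(v_l)-A(v_l)\|_1$.

Summing over $l$, both the excess loss (5) and the $\ell_1$ error have expectation at least $(q-1)\Delta/160$, averaged over our random task. Finally,
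$$(q-1)\Delta=\min\Big\{\frac14,\ \frac{(q-1)g\gamma}{16}\sqrt{\frac{\mu M}n}\Big\}.$$
Here $g\ge k/4$, $\mu\ge1/(4k)$, $\gamma\ge c_0/M$ and $M\le4\log k$. Also $q-1$ is at least a constant multiple of $\min(k,\Lambda/\log n)$. The worst case is at least the average, so the theorem follows. □

**Proof of Corollary 1:** The upper bound is Theorem 4. Take $\varepsilon_0<c$. For large $k$, Theorem 5 gives a price of at least $c$ at $n=\lceil k\log k\rceil$. Prices do not increase with $n$, so a price of at most $\varepsilon$ requires $n\ge k\log k$. Theorem 5 then gives $c\,k^{3/2}/\sqrt{n\log k}\le\varepsilon$. □

**Proof of Proposition 1:** Insert the test instance at a uniformly random position among the training instances, giving a batch of size $m=n+1$. Give each label sequence $z$, with proportions $\bar z$, the positive weight $\prod_iA_{i,z_i}(\bar z)$. Sequences with the same proportions have total weight at most one, and there are at most $(n+2)^{k-1}$ vectors of proportions.

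After normalising the weights, the true label sequence therefore has negative log-probability at most $m\ell^*+(k-1)\log(n+2)$. Predict the test label by its conditional distribution given the labels in earlier positions. By the chain rule, the expected loss is at most $\mathbb E[\ell^*]+(k-1)\log(n+2)/m$. The result follows from $\mathbb E[\ell^*]\le PL$. □
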